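# Pitot-Free Attitude and Air Velocity Estimation in Coordinated Flight with Sharp Turning Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether Pitot-aided estimation of tilt and air velocity needs the Pitot tube. We consider a fixed-wing aircraft with a bias-free IMU, in coordinated flight (no sideslip, no side force) with nonnegative lift in a constant wind. If the largest bank angle and the largest flight-path angle sum to less than 90°, the IMU and the zero-sideslip constraint determine tilt and air velocity once the accumulated heading change exceeds 540°. With a Pitot tube in forward flight, 360° suffices. Without the tube, and with the bank merely below 90°, 720° suffices. All three constants are sharp and independent of speed and duration. Under uniform bounds that keep the aircraft upright with positive lift, the Pitot-free system is uniformly observable if and only if the aircraft banks persistently. A Riccati observer then converges globally and exponentially, with bounded error under small sideslip, side force and wind acceleration. A magnetometer sensing a nonvertical field completes the attitude estimate.

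## I. INTRODUCTION

In a turn, an accelerometer does not indicate the vertical. Fixed-wing attitude estimators that operate without GNSS therefore commonly use a Pitot tube to account for the vehicle's acceleration. This makes the attitude estimate depend on an exposed sensor that can be blocked by water or ice.

De Oliveira et al. [1] obtained a locally convergent observer of tilt and air velocity from an IMU and one Pitot tube. A barometer and a magnetometer were added in [2], again with local guarantees. Nyoba Tchonkeu, Berkane and Hamel [3] obtained global convergence of tilt and air velocity from a linear time-varying model, assuming a persistent excitation condition on a $3\times3$ matrix. They compared the tube alone with the tube supplemented by a zero-sideslip pseudo-measurement, and found the second configuration much more accurate. They did not examine the pseudo-measurement alone. Other air data estimators use GNSS together with either an aerodynamic model [4] or a Pitot tube [5]. The closest precedent for dropping the speed sensor is in land navigation [6], [7], where the wheels cancel both the lateral and the normal velocity. An aircraft offers only the lateral constraint, because its angle of attack is unknown and varies.

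We show that this single constraint can replace the tube. Coordinated flight ties the turn rate to the bank angle, and this relation limits how far an aircraft can turn while an estimation error stays hidden. Theorem 1 and Proposition 1 find the exact limits, for constant wind and nonnegative lift. In non-aerobatic flight, the Pitot tube lowers the limit by exactly half a turn. For bounded, uniformly upright flight with lift bounded away from zero, Theorem 2 replaces the matrix excitation assumption of [3] by a scalar condition that is necessary and sufficient. Theorem 3 gives the resulting global estimator, which uses no air data sensor, GNSS or aerodynamic coefficient.

## II. PRELIMINARY MATERIAL

The canonical basis of $\mathbb R^3$ is $e_1,e_2,e_3$, with $e_3$ pointing down in the inertial frame. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. For $u\in\mathbb R^3$, the horizontal part is $u_h=u-u_3e_3$, and $u^\times$ is the cross-product matrix.

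Let $\Phi$ be the transition matrix of $\dot x=A(t)x$. The pair $(A,C)$ has the Gramian

$$W(t,t+\delta)=\frac1\delta\int_t^{t+\delta}\Phi^\top(s,t)C^\top C\,\Phi(s,t)\,ds .$$

It is *observable* on $[t,t+\delta]$ if this matrix is positive definite. It is *uniformly observable* (UO) if $W(t,t+\delta)\ge\mu I$ for some $\delta,\mu>0$ and all $t\ge0$.

We use one standard result (see [8]). Let $A$ be continuous and bounded, let $(A,C)$ be UO, and set

$$K=PC^\top Q^{-1},\qquad \dot P=AP+PA^\top-PC^\top Q^{-1}CP+S, \tag{1}$$

with $P(0)>0$ and constant $Q,S>0$. Then $K$ is bounded and $\dot x=(A-KC)x$ is uniformly exponentially stable.

## III. PROBLEM DESCRIPTION

Let $R\in\mathrm{SO}(3)$ be the attitude, and let $v_a$ and $v_w$ be the air velocity and the wind in the inertial frame. The IMU readings $\omega$ and $a$ satisfy

$$\dot R=R\omega^\times,\qquad \dot v_a=Ra+ge_3-\dot v_w. \tag{2}$$

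A *flight* is a locally Lipschitz triple $(R,v_a,v_w)$ that satisfies (2) almost everywhere and whose air velocity has a nowhere vanishing horizontal part. Its body-frame air velocity is $V_a=R^\top v_a$ and its tilt is $z=R^\top e_3$. In fixed units, its *defect* is

$$\varepsilon(t)=|V_{a,2}|+|a_2|+|\dot v_w|.$$

We call the flight *coordinated* if $\varepsilon=0$ almost everywhere. The term thus includes the assumption of constant wind.

As in [3], the state $x=(V_a,z)\in\mathbb R^6$ obeys

$$\dot x=Ax+B_u(a-R^\top\dot v_w),\qquad y=Cx, \tag{3}$$

$$A=\begin{bmatrix}-\omega^\times&gI_3\\0&-\omega^\times\end{bmatrix},\qquad B_u=\begin{bmatrix}I_3\\0\end{bmatrix},\qquad C=\begin{bmatrix}B^\top&0\end{bmatrix}.$$

The configurations tested in [3] are $B=e_1$ and $B=[e_1\ e_2]$. The *Pitot-free* configuration is $B=e_2$. Its output is zero in coordinated flight, so it requires no sensor.

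Define the continuous heading $\psi$ and the flight-path angle $\gamma\in(-\pi/2,\pi/2)$ by

$$\tau:=\frac{v_a}{|v_a|}=\cos\gamma\,f-\sin\gamma\,e_3,\qquad f=(\cos\psi,\sin\psi,0).$$

Put $\ell=e_3\times f$ and $k_0=\tau\times\ell=\sin\gamma\,f+\cos\gamma\,e_3$. Let $n=Re_2$ be the wing axis and let $k=\tau\times n$. The *lift* per unit mass, including any normal thrust, is $L=-k^\top Ra$.

In coordinated flight $n\perp\tau$, and the bank angle $\varphi\in(-\pi,\pi]$ is defined by

$$n=\cos\varphi\,\ell+\sin\varphi\,k_0,\qquad k=-\sin\varphi\,\ell+\cos\varphi\,k_0 . \tag{4}$$

In particular $z_2=n_3=\sin\varphi\cos\gamma$. Projecting (2) on $\ell$ and using $a_2=0$ gives the classical turn equation

$$|v_a|\cos\gamma\;\dot\psi=L\sin\varphi . \tag{5}$$

A coordinated flight on a compact interval $J$ is *upright* if $|\varphi|<\pi/2$ on $J$. It is *non-aerobatic* if

$$\max_J|\varphi|+\max_J|\gamma|<\pi/2 .$$

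Its *accumulated turn* is $\Psi=\int_J|\dot\psi|\,dt$, so left and right turns both count.

The objective is to find how large $\Psi$ must be to guarantee observability, and to characterize the flights on which $x$ and $R$ can be estimated without the tube.

## IV. OBSERVABILITY ANALYSIS AND OBSERVER DESIGN

### A. Observability over a Finite Maneuver

If $\tilde x=(\tilde V,\tilde z)$ solves $\dot{\tilde x}=A\tilde x$, then $R\tilde z$ is constant and $u:=R\tilde V$ satisfies $\dot u=gR\tilde z$. This is the change of variables used in [3]. It identifies solutions with affine functions $u$ of time, and gives

$$\tilde x(t)^\top W(t,t+\delta)\,\tilde x(t)=\frac1\delta\int_t^{t+\delta}|B^\top R^\top u|^2\,ds . \tag{6}$$

Observability on $J$ therefore fails exactly when some nonzero affine $u$ satisfies $B^\top R^\top u\equiv0$ on $J$. We call such a $u$ a *hidden error*.

Fix a coordinated flight on $J$ with $L\ge0$, and a nonzero affine $u$ with $n^\top u\equiv0$. If $u(t_0)=0$ for some $t_0\in J$, then $u=(t-t_0)\dot u$, and the constant $\dot u$ is hidden whenever $u$ is. We may thus assume that $u$ never vanishes on $J$.

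Set $c=k^\top u$ and $p=f^\top u$. By (4),

$$\ell^\top u=-c\sin\varphi,\qquad p\sin\gamma+u_3\cos\gamma=c\cos\varphi . \tag{7}$$

The compact set $Z=\{t\in J:c(t)=0\}$ consists of the times at which $u$ is parallel to $v_a$. If $u_h\equiv0$, then $Z$ is empty, and (7) and (5) give $\Psi=0$. We exclude this trivial case, so $u_h$ has at most one zero $t^*$ in $J$.

Let $\theta\in[0,\pi]$ be the angle between $u_h$ and $f$, defined at $t^*$ by a one-sided limit. Then $p=|u_h|\cos\theta$. On $Z$ we have $p\neq0$ and $\theta\in\{0,\pi\}$.

Call the connected components of $J\setminus Z$ *gaps*. A gap is *inner* if both of its endpoints lie in $Z$, and *outer* otherwise. There are at most two outer gaps. On a gap $H$ with endpoints $t_H^-<t_H^+$, the function $c$ has a constant sign $\sigma_H$. Define

$$d_H=\sigma_H\big(\theta(t_H^+)-\theta(t_H^-)\big)\in[-\pi,\pi].$$

Call a gap *wide* if it contains a zero of $p$. The zeros of $p$ form a compact set covered by the gaps, so only finitely many gaps are wide. On the closure of any other gap, $\theta$ is continuous and never equals $\pi/2$. Hence, if $H$ is not wide,

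$$d_H=0\ \text{ for $H$ inner},\qquad d_H\le\pi/2\ \text{ for $H$ outer}. \tag{8}$$

The next estimate uses $\theta$ much as the Prüfer angle is used in Sturm oscillation theory.

**Lemma 1.** *In the above setting, $\Psi\le\pi+\sum_Hd_H$.*

*Proof.* Away from $t^*$, let $\chi$ be a continuous azimuth of $u_h$ and put $\eta=\psi-\chi$. Then $\theta=\arccos(\cos\eta)$ and $\ell^\top u=-|u_h|\sin\eta$. Equations (5) and (7) give

$$c\,|v_a|\cos\gamma\;\dot\psi=L\,|u_h|\sin\eta . \tag{9}$$

Consider a gap $H$. Where $\sin\eta\ne0$, we have $\dot\theta=\operatorname{sgn}(\sin\eta)(\dot\psi-\dot\chi)$, and (9) with $L\ge0$ gives $\sigma_H\operatorname{sgn}(\sin\eta)\dot\psi=|\dot\psi|$. Where $\sin\eta=0$, equation (9) gives $\dot\psi=0$, and $\dot\theta=0$ because $\theta$ is at an extremum. Therefore

$$|\dot\psi|\le\sigma_H\dot\theta+|\dot\chi|\quad\text{almost everywhere on }H .$$

The derivative of a Lipschitz function vanishes almost everywhere on each of its level sets. Since $\sin\eta=0$ on $Z$, we get $|\dot\psi|=|\dot\chi|$ almost everywhere on $Z$.

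Now integrate over $J$. If $u_h$ has no zero, it moves along a segment that misses the origin. Then $\int_J|\dot\chi|<\pi$ and $\theta$ is Lipschitz, which proves the claim. If $u_h(t^*)=0$, then $\chi$ is constant on each side of $t^*$, and $\theta$ is Lipschitz apart from at most one jump, of size at most $\pi$. The claim follows again. ∎

**Theorem 1.** *Consider a coordinated flight on a compact interval $J$, with $L\ge0$. The pair $(A,C)$ is observable on $J$ in each of the following cases.*

| Case | Output | Flight | Accumulated turn |
|---|---|---|---|
| (i) | $B=[e_1\ e_2]$ | $V_{a,1}>0$ | $\Psi>2\pi$ |
| (ii) | $B=e_2$ | non-aerobatic | $\Psi>3\pi$ |
| (iii) | $B=e_2$ | upright | $\Psi>4\pi$ |

*Proof.* Suppose that a hidden error $u$ exists, and make the reductions above. By Lemma 1, it suffices to bound $D=\sum_Hd_H$ by $\pi$, $2\pi$ and $3\pi$, respectively.

*Case (i).* The vector $u$ is orthogonal to $Re_1$ and $v_a$ is not, so they are never parallel. Thus $J$ is the only gap and $D\le\pi$.

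*Case (ii).* If at most one gap is wide, (8) gives $D\le\pi+2(\pi/2)=2\pi$. Assume that at least two gaps are wide. Let $\bar\varphi=\max_J|\varphi|$ and $\bar\gamma=\max_J|\gamma|$, so that $\tan\bar\varphi\tan\bar\gamma<1$. Consider

$$q(t)=u_3^2-\tan^2\bar\gamma\;|u_h|^2,$$

a polynomial of degree at most two. On $Z$, $u$ is parallel to $v_a$, so $q\le0$. At a zero of $p$, (7) gives $|u_h|=|c\sin\varphi|$ and $|u_3|\ge|c|\cos\varphi>0$. Hence $|u_h|\le\tan\bar\varphi\,|u_3|$, and $q>0$ there.

Two wide gaps are separated by a point of $Z$. So $q$ is successively positive, nonpositive and positive, which forces it to be convex. It follows that $q\le0$ on the convex hull of $Z$, and no inner gap is wide. By (8), only the two outer gaps contribute, and $D\le2\pi$.

*Case (iii).* List the wide gaps $H_1,\dots,H_r$ in time order. At a zero of $p$ in $H_i$, (7) reads $u_3\cos\gamma=c\cos\varphi$, so $\sigma_{H_i}$ is the sign of $u_3$ at that time. Since $u_3$ is affine, the sequence $(\sigma_{H_i})$ consists of at most two runs of constant sign.

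The right endpoint of $H_i$ and the left endpoint of $H_{i+1}$ lie in $Z$, and $p$ has no zero between them. Hence $\theta$ takes the same value at both. The sum of $d_{H_i}$ over a run therefore telescopes and is at most $\pi$. With (8), we obtain $D\le2\pi+2(\pi/2)=3\pi$. ∎

In cases (ii) and (iii), the IMU record of the maneuver determines the airspeed, the angle of attack and the tilt throughout $J$. The thresholds are worst-case values, and a particular maneuver may be observable much sooner. Section V shows that none of them can be lowered.

### B. Tilt and Air Velocity Estimation

From now on $B=e_2$, unless stated otherwise. For flights on $[0,\infty)$ we use the following bounds.

**Assumption 1.** The signals $\omega$ and $a$ are continuous, and for some $M>0$ and all $t\ge0$,

$$|V_a|,\ |\omega|,\ |a|\le M,\qquad L\ge1/M,\qquad \det[v_a\ n\ e_3]\ge1/M .$$

In coordinated flight the determinant equals $|v_a|\cos\gamma\cos\varphi$, so the last bound keeps the aircraft uniformly upright. We say that the aircraft *banks persistently* if there are $\delta,\mu>0$ such that

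$$\frac1\delta\int_t^{t+\delta}|z_2(s)|\,ds\ge\mu\qquad\text{for all }t\ge0 . \tag{10}$$

**Lemma 2.** *Let a sequence of flights on $[0,T]$ satisfy the bounds of Assumption 1 with the same $M$, and let their defects tend to zero in $L^\infty$. Along a subsequence, $(R_j,v_{a,j})$ converges uniformly to the attitude and air velocity of an upright coordinated flight with $|v_a|\le M$ and $L\ge1/M$ almost everywhere.*

*Proof.* The functions $R_j$ and $v_{a,j}$ are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge uniformly to Lipschitz limits $R$ and $v_a$, and their derivatives converge weak-$*$ in $L^\infty$. Define $\omega$ and $a$ by (2) with constant wind. Then $R_ja_j\to Ra$ weak-$*$.

Uniform convergence gives $|v_a|\le M$, $n^\top v_a=0$ and $\det[v_a\ n\ e_3]\ge1/M$. The last inequality keeps the horizontal part of $v_a$ away from zero and makes the limit upright. Since $|v_{a,j}|\ge1/M$, both $n_j$ and $k_j$ converge uniformly. The relations $n_j^\top R_ja_j\to0$ and $-k_j^\top R_ja_j\ge1/M$ therefore pass to the limit, giving $a_2=0$ and $L\ge1/M$. ∎

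**Lemma 3.** *For all $M,\delta,\mu>0$ there exist $\varepsilon_0,\bar\delta,\bar\mu>0$ with the following property. Every flight that satisfies Assumption 1, condition (10) and $\varepsilon\le\varepsilon_0$ has $W(t,t+\bar\delta)\ge\bar\mu I_6$ for all $t\ge0$.*

*Proof.* Choose an integer multiple $\bar\delta$ of $\delta$ with $\mu\bar\delta>4\pi M^2$. Suppose that no pair $(\varepsilon_0,\bar\mu)$ works. After time shifts, we obtain flights on $[0,\bar\delta]$ whose defects and smallest Gramian eigenvalues tend to zero.

Take a limit by Lemma 2. By (6), the Gramian depends continuously on $R$ in the uniform norm, so the limit flight has a singular Gramian. However, (5) gives $|\dot\psi|\ge|z_2|/M^2$ on that flight. Condition (10) passes to the limit, so $\Psi\ge\mu\bar\delta/M^2>4\pi$. This contradicts Theorem 1(iii). ∎

The observer is the Riccati observer of [3] with its Pitot output removed:

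$$\dot{\hat x}=A\hat x+B_ua-KC\hat x, \tag{11}$$

where $K$ is given by (1). It is driven by the IMU alone. On any flight, the error $\tilde x=\hat x-x$ satisfies

$$\dot{\tilde x}=(A-KC)\tilde x-KV_{a,2}+B_uR^\top\dot v_w .$$

If $\omega$ is continuous and bounded and $(A,C)$ is UO, variation of constants gives $c_0,\lambda>0$, independent of $\hat x(0)$, such that

$$|\tilde x(t)|\le c_0e^{-\lambda t}|\tilde x(0)|+c_0\int_0^te^{-\lambda(t-s)}\varepsilon(s)\,ds . \tag{12}$$

**Theorem 2.** *For a coordinated flight satisfying Assumption 1, the following statements are equivalent.*

- *(a) The aircraft banks persistently.*
- *(b) The Pitot-free pair $(A,C)$ is UO.*
- *(c) If another flight has the same attitude and the same ground velocity $v_a+v_w$, and its defect tends to zero, then the difference between the two airspeeds tends to zero.*
- *(d) There are $\delta,\mu>0$ such that $\max_{s\in[t,t+\delta]}|n(s)-n(t)|\ge\mu$ for all $t\ge0$.*

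*Proof.* (a)⇒(b) is Lemma 3.

(b)⇒(c). The two flights have the same IMU readings, so (11) produces the same estimate on both. By (12), its error tends to zero on both.

(c)⇒(d). Suppose that (d) fails. Then $n$ has arbitrarily small oscillation on arbitrarily long intervals. Taking final portions of such intervals, we can choose successive disjoint intervals $J_j=[t_j-j,\,t_j+j]$, $j\ge1$, on which $|n(t)-n(t_j)|\le1/j$. Fix $0<\rho<1/M$ and set

$$b(t)=\rho\Big(1-\frac{|t-t_j|}{j}\Big)\tau(t_j)\ \text{ on }J_j,\qquad b(t)=0\ \text{ elsewhere}.$$

Then $(R,\,v_a+b,\,v_w-b)$ is a flight with the same attitude and ground velocity. Since $n(t_j)\perp\tau(t_j)$, its defect is at most $2\rho/j$ on $J_j$ and zero elsewhere. Its airspeed exceeds $|v_a|$ by $\rho$ at every $t_j$, so (c) fails.

(d)⇒(a). Take $\delta$ from (d). If (a) fails, there are windows of length $\delta$ on which $\int|n_3|$ tends to zero. Lemma 2 gives an upright coordinated limit with $n_3\equiv0$, and (d) implies that its wing axis is not constant.

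Differentiating $n^\top v_a=0$ on the limit gives $\dot n^\top v_a=-a_2-gn_3=0$. So $\dot n$ is orthogonal to $v_a$, $n$ and $e_3$. These vectors are independent in upright flight, hence $\dot n=0$, a contradiction. ∎

Condition (d) can be monitored with the gyroscope alone, since $|n(s)-n(t)|$ depends only on $R(t)^\top R(s)$. Condition (c) shows that no other design avoids (10). Without persistent banking, even an estimator given the exact attitude and ground velocity fails on some flight with vanishing defect.

### C. Full Attitude Estimation

Suppose that a magnetometer provides $m_{\mathcal B}=R^\top m_{\mathcal I}$, where $m_{\mathcal I}$ is a known unit vector not parallel to $e_3$. Following the classical two-vector construction [9], set

$$E=[\,e_3\ \ m_{\mathcal I}\ \ e_3\times m_{\mathcal I}\,],\qquad Y=E^{-\top}[\,\hat z\ \ m_{\mathcal B}\ \ \hat z\times m_{\mathcal B}\,]^\top,$$

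and let $\hat R$ be any rotation nearest to $Y$ in the Frobenius norm.

**Theorem 3.** *Let a flight satisfy Assumption 1, condition (10) and $\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ from Lemma 3. For every initial estimate, observer (11) satisfies (12), and*

$$\|\hat R-R\|\le2\sqrt2\,\|E^{-1}\|\,|\tilde x| .$$

*In coordinated flight, the air velocity and attitude errors thus converge globally and exponentially to zero.*

*Proof.* Lemma 3 gives UO, and hence (12). The matrix $Y$ equals $R$ when $\hat z=z$, so $\|Y-R\|\le\sqrt2\,\|E^{-1}\|\,|\hat z-z|$. By the choice of $\hat R$, we have $\|\hat R-R\|\le\|\hat R-Y\|+\|Y-R\|\le2\|Y-R\|$. ∎

If a filtered attitude is preferred, $\hat z$ can instead be fed to the $\mathrm{SO}(3)$ stage of [3], which makes no other use of the tube.

## V. EXTREMAL FLIGHTS

**Proposition 1.** *In each case of Theorem 1, there are smooth unobservable flights with $L>0$ that satisfy the other hypotheses and have $\Psi$ arbitrarily close to the threshold. In cases (i) and (ii) they can be level, at any prescribed constant airspeed, with arbitrarily small bank and angle of attack. No finite threshold exists for $B=e_2$ if $|\varphi|\le\pi/2$ is allowed, or for $B=e_1$ even in level flight.*

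*Proof.* We build the attitude from the velocity curve, as is usual in inverse flight dynamics [10]. Let $t=Ts$ with $T>0$ and $|s|\le s_0$, and let a prime denote $d/ds$. Take smooth functions $\psi,G,h$ with $\psi'>0$ and $h\psi'>G'$. Define

$$v_a=\frac{gT}{h\psi'-G'}\,(f-Ge_3),\qquad \nu=h\ell+Gf+e_3,\qquad n=\frac{\nu}{|\nu|}.$$

Since $f'=\psi'\ell$, we have $\nu^\top v_a=0$ and $\nu^\top\dot v_a=g=g\nu_3$. Any smooth $R$ with $Re_2=n$ therefore gives a coordinated flight. Unless stated otherwise, take $Re_1=\tau$.

This flight has $\tan\gamma=G$, $\sin\varphi>0$ and $\cot\varphi=h\cos\gamma$. Equation (5) gives $L>0$. The relation $n^\top u=0$ reads

$$h\,\ell^\top u+G\,f^\top u+u_3=0 . \tag{13}$$

For cases (i) and (ii), take $G=0$ and $h=1/(\kappa\psi')$ with $\kappa>0$. The flight is level, its airspeed is the constant $g\kappa T$, and $\tan\varphi=\kappa\psi'$. For fixed $s_0$, the bank is made small by choosing $\kappa$, and the airspeed is then set by $T$. Equation (13) becomes

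$$\kappa u_3\psi'=u_1\sin\psi-u_2\cos\psi . \tag{14}$$

*Case (i).* Take

$$\psi=2\arctan s,\qquad u=(\kappa s,\,-2\kappa,\,1).$$

Then $s\sin\psi+2\cos\psi=2/(1+s^2)=\psi'$, which is (14). Choose $Re_3=u/|u|$, so that $u$ is also hidden from the Pitot tube. As $\kappa\to0$, $Re_1$ tends uniformly to $f$, so $V_{a,1}>0$ and the angle of attack is small. Finally, $\Psi\to2\pi$ as $s_0\to\infty$.

*Case (ii).* With $X=1-s\tanh s$, take

$$\psi=2\arg(X+is),\qquad u=(2\kappa,\,2\kappa s,\,s),$$

using the continuous branch with $\psi(0)=0$. Then

$$\sin\psi=\frac{2sX}{X^2+s^2},\qquad\cos\psi=\frac{X^2-s^2}{X^2+s^2},\qquad\psi'=\frac{2(X-sX')}{X^2+s^2}.$$

The identities

$$X-sX'=1+s^2\operatorname{sech}^2s=2X-X^2+s^2$$

give both $\psi'>0$ and (14). Since $\arg(X+is)\to\pm3\pi/4$ as $s\to\pm\infty$, we get $\Psi\to3\pi$.

For the next two examples, put $\chi=\arctan s$, $\eta=N\chi$ and $\psi=(N+1)\chi$, with an integer $N\ge1$. Then $\Psi\to(N+1)\pi$ as $s_0\to\infty$. For $u=(1,s,u_3)$, equation (13) becomes

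$$u_3\cos\chi=h\sin\eta-G\cos\eta . \tag{15}$$

*Case (iii).* Take $N=3$ and

$$h=1+s_0^2\cos^2\eta,\qquad G=s+s_0^2\sin\eta\cos\eta,\qquad u_3=2s .$$

Equation (15) holds because $\sin3\chi-\tan\chi\cos3\chi=2\sin\chi$. Moreover,

$$(1+s^2)(h\psi'-G')=3-s^2+s_0^2(1+2\sin^2\eta)>0 .$$

The flight is upright because $h>0$, and $\Psi\to4\pi$.

*Bank reaching 90°.* For any $N$, take $h=\cos^2\eta$, $G=\sin\eta\cos\eta$ and $u_3=0$. Then (15) holds, and

$$(1+s^2)(h\psi'-G')=\cos^2\eta+N\sin^2\eta>0 .$$

Since $h\ge0$, we have $0<\varphi\le\pi/2$, while $\Psi$ is arbitrarily large.

*Pitot tube alone.* In a steady level turn with $Re_1=f$, the error $u=e_3$ stays hidden for all time. ∎

**Remark 1.** Imposing $|z|=1$, which the linear model (3) ignores, does not lower the three thresholds. Let $u$ be hidden, and suppose that $w=\dot u$ has $w_3\ne0$. Put $\lambda_0=-2gw_3/|w|^2$. Then $|ge_3+\lambda_0w|=g$, so some rotation $R_0$ maps this vector to $ge_3$. The pair $(R_0R,\ R_0(v_a+\lambda_0u))$ solves (2) with the same IMU readings and outputs, but with a different tilt. This second solution need not be upright.

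The examples for cases (ii) and (iii) have $w_3\neq0$. In case (i), replace $u_3=1$ by $1+\rho s$ with small $\rho\ne0$, and solve (14) for $\psi$ with $\psi(0)=0$. By continuous dependence, $\psi'$ stays positive and $\Psi$ changes arbitrarily little.

## VI. CONCLUSION

In coordinated non-aerobatic flight with constant wind and nonnegative lift, removing the Pitot tube raises the worst-case turn needed for observability from 360° to 540°. Removing the zero-sideslip constraint instead makes it infinite. Under Assumption 1, persistent banking is exactly the condition for uniform observability without the tube, and it yields a globally exponentially convergent estimator.

These results are theoretical and have not been tested on flight data. They assume unbiased inertial sensors, and the tolerance $\varepsilon_0$ comes from a compactness argument, so it is not explicit. Computing this tolerance and finding the turning thresholds in the presence of sensor biases are left open.
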